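\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Scope of Utility-Invariant Support Selection:\\
Dependent Events, Compound Bets, and Parlays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

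\begin{abstract}
Long proved a threshold identity showing that, for single bets on independent events and with positive cash, all risk-averse expected-utility bettors back the same outcomes. We determine when this invariance holds for an arbitrary finite menu of bets under an arbitrary joint law. The optimal support is independent of utility at every price vector if and only if the conditional mean of each payoff, given any set of the others, is affine. In that case an optimal portfolio with nonredundant support $A$ and wealth $W$ satisfies
\[
\frac{\E[U'(W)e_a]}{\E[U'(W)]}=p_a+\Gamma_{aA}\Gamma_{AA}^{-1}(\pi_A-p_A)
\]
for every payoff $e_a$, where $p$, $\Gamma$ and $\pi$ are the means, covariances and prices, and one quadratic program finds the support. In every other case, any two distinct power utilities disagree at some prices. Invariance therefore extends to many dependent markets, although eventwise decoupling forces independence. We also remove the positive-cash hypothesis from Long's identity, and we characterize the Inada utilities for which eventwise selection survives the addition of parlays.
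\end{abstract}

\section{Introduction}
In a single race, a Kelly bettor backs the outcomes whose ratio of probability to price exceeds a threshold; see Kelly \cite{Kelly} and Smoczynski and Tomkins \cite{ST}. Long \cite{Long} showed that, for several independent events and with positive cash, every smooth, increasing, strictly concave utility selects those same outcomes. He credits the one-event case to Smoczynski and Miles. His main theorem is the identity
\begin{equation}\label{eq:long}
  \frac{\lambda}{K_\ell}=\frac{1-P_{\ell,A}}{1-Q_{\ell,A}}.
\end{equation}
Here $\lambda$ is the budget multiplier, $K_\ell$ is expected marginal utility given an unbacked outcome of event $\ell$, and $P_{\ell,A}$ and $Q_{\ell,A}$ are the total probability and total price of the backed outcomes. One sequel adds a risk constraint in a single event \cite{LongRisk}. Another treats parlays for logarithmic utility \cite{LongParlay}, following Grant, Johnstone and Kwon \cite{GJK}. None of Long's three papers covers dependent events, and a remark in \cite{Long} proposes independence as the exact limit of the theorem.

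This paper replaces the hypotheses of \cite{Long} by a necessary and sufficient condition. For any finite menu and any joint law, the support is utility-invariant at all prices exactly when every regression of a payoff on other payoffs is affine (Theorem~\ref{thm:converse}). Under this condition, \eqref{eq:long} becomes the statement that the marginal value of a bet equals the cost of its least-squares hedge by the bets already held. Without the condition, the same statement holds up to an error bounded uniformly over utilities (Theorem~\ref{thm:main}).

The forward argument rests on the fact that marginal utility is a function of the payoffs held, and decreases in each of them. Its tools have precedents. Conditional-mean restrictions underlie the fund separation theory of Ross \cite{Ross}, which concerns proportions rather than supports. They also underlie the link-free regression results of Li and Duan \cite{LiDuan}. Projecting marginal utility onto payoffs is the device of Hansen and Jagannathan \cite{HJ}, and reading a regression coefficient as an average of conditional effects is familiar from Angrist \cite{Angrist}. For the converse we compare two power utilities at small edges, one Taylor order at a time.

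The criterion separates two conclusions that come together in \cite{Long}. Eventwise decoupling does require independence (Corollary~\ref{cor:independence}), but utility invariance does not. It holds for binary events with a common Beta-distributed bias. It also holds, under arbitrary beliefs, for the result, handicap and correct-score markets of one match. We further show that \eqref{eq:long} has a utility-free form at zero cash (Corollary~\ref{cor:boundary}). Parlays violate the criterion, so there one must restrict the utility. Theorem~\ref{thm:parlay} gives the exact restriction under multiplicative pricing, extending the logarithmic result of \cite{LongParlay}.

\section{Markets and admissible utilities}
Let $\PP$ be a law on a finite set $\Omega$, with null states deleted. A \emph{menu} is a finite family $(e_a)_{a\in M}$ of nonnegative, nonconstant payoffs on $\Omega$. Bet $a$ has price $\pi_a>0$, and we write
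\[
  p_a:=\E[e_a],\qquad \Gamma_{ab}:=\Cov(e_a,e_b).
\]
A bettor with bankroll $w>0$ chooses wagers $g_a\ge0$, keeps cash $c=w-\sum_a\pi_ag_a$, and ends with
\[
  W=w+\sum_{a\in M}g_a(e_a-\pi_a).
\]
We call $g$ a \emph{portfolio} if $W>0$ in every state. Its \emph{support} is $\{a:g_a>0\}$.

\begin{definition}
As in \cite{Long}, a utility $U:(0,\infty)\to\R$ is \emph{admissible} if it is continuously differentiable and strictly concave, with $U'>0$. For $\gamma>0$, the \emph{power utility} $U_\gamma$ has $U_\gamma'(x)=x^{-\gamma}$. The logarithm is $U_1$.
\end{definition}

A portfolio is \emph{optimal} if it maximizes $\E[U(W)]$. Offsetting positions are netted, so solvency is the only restriction on $c$. The model of \cite{Long} also requires $c\ge0$. By concavity, an optimum of that model with $c>0$ is optimal here. Optima of that model with $c=0$ are handled in Corollary~\ref{cor:boundary}.

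For $A\subseteq M$, let $\F_A$ be the $\sigma$-algebra generated by $(e_a)_{a\in A}$. Let $V_A$ be the linear span of these payoffs and the constant $1$, and let $H_A$ be the orthogonal projection onto $V_A$ in $L^2(\PP)$. The set $A$ is \emph{nonredundant} if $\dim V_A=|A|+1$. A portfolio with nonredundant support is \emph{basic}.

\begin{definition}
The \emph{regression defect} of the law and menu is
\[
  \eta:=\max_{A\subseteq M,\ a\in M}\bigl\|\E[e_a\mid\F_A]-H_Ae_a\bigr\|_\infty .
\]
The market is \emph{regression-linear} if $\eta=0$, that is, if $\E[e_a\mid\F_A]\in V_A$ for all $a$ and $A$.
\end{definition}

Prices and utilities do not enter this definition. It suffices to test nonredundant sets, because every $A$ has a nonredundant subset with the same $V_A$ and $\F_A$.

\section{Stationarity and threshold prices}
For a portfolio with wealth $W$, put
\[
  \lambda:=\E[U'(W)],\qquad Y:=U'(W)/\lambda,\qquad q_a:=\E[Ye_a].
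\]
Thus $q_a$ is the marginal value of bet $a$ in units of cash. We first collect the standard facts about optima.

\begin{proposition}[First-order conditions and optimal supports]\label{prop:kkt}
Let $U$ be admissible.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item A portfolio is optimal if and only if $q_a\le\pi_a$ for all $a$, with equality on its support. The equalities also hold if it is optimal only among portfolios with the same support.
\item All optimal portfolios have the same wealth. Their supports are exactly the unions of one or more basic optimal supports with the support of a vector $n\ge0$, possibly zero, such that $\sum_an_a(e_a-\pi_a)=0$.
\item If $U$ has an optimal portfolio, then so does every power utility.
\end{enumerate}
\end{proposition}

\begin{proof}
The objective is concave in $g$, its partial derivatives are $\lambda(q_a-\pi_a)$, and $W>0$ is an open condition. This gives (a).

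Strict concavity makes the optimal wealth $W$ unique. The optimal portfolios therefore form the polyhedron $\{g\ge0:\sum_ag_a(e_a-\pi_a)=W-w\}$. This is the convex hull of its vertices plus the cone of vectors $n$ in (b). A point is a vertex exactly when the functions $e_a-\pi_a$ on its support are linearly independent. By (a) these functions are orthogonal to $Y$, while $1$ is not. So the vertices are the basic optimal portfolios, and (b) follows.

For (c), take $Y$ from the optimum for $U$. The nonnegative functions of the form $W'=w+\sum_ag_a(e_a-\pi_a)$ with $g\ge0$ form a polyhedron. It is bounded because $\E[YW']\le w$. Extend $U_\gamma$ to $0$ by its limit, possibly $-\infty$. Expected utility is then upper semicontinuous and attains its maximum on this polyhedron. A maximizer $W'$ is strictly positive, since otherwise $U_\gamma'(0+)=\infty$ would make $(1-t)W'+tw$ better for small $t>0$.
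\end{proof}

For nonredundant $A$, there is a unique $Y_A\in V_A$ with $\E[Y_A]=1$ and $\E[Y_Ae_b]=\pi_b$ for $b\in A$. Explicitly,
\[
  Y_A=1-\sum_{b\in M}z^A_b(e_b-p_b),
\]
where $z^A$ equals $\Gamma_{AA}^{-1}(p_A-\pi_A)$ on $A$ and vanishes elsewhere. Define the \emph{threshold price}
\begin{equation}\label{eq:tau}
  \tau_a(A):=\E[Y_Ae_a]=p_a+\Gamma_{aA}\Gamma_{AA}^{-1}(\pi_A-p_A),
\end{equation}
with $\tau_a(\varnothing)=p_a$. This is the cost of the hedge $H_Ae_a$ at the quoted prices of the bets in $A$. A nonredundant set $A$ \emph{satisfies the threshold rule} if
\begin{equation}\label{eq:rule}
  \pi_a<\tau_a(A\setminus\{a\})\quad(a\in A),
  \qquad
  \pi_a\ge\tau_a(A)\quad(a\notin A).
\end{equation}
It satisfies the \emph{weak rule} if this holds with $\le$ in place of $<$.

\begin{proposition}[The threshold rule as a quadratic program]\label{prop:qp}
A nonredundant set satisfies \eqref{eq:rule} if and only if it is the support of a solution of
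\begin{equation}\label{eq:qp}
  \max_{z\ge0}\ (p-\pi)^\top z-\tfrac12z^\top\Gamma z,
\end{equation}
and that solution is $z^A$. All sets satisfying the weak rule have the same $Y_A$.
\end{proposition}

\begin{proof}
Let $a\in A$ and $B=A\setminus\{a\}$. Since $H_BY_A=Y_B$,
\[
  \tau_a(B)-\pi_a=-\E[Y_A(e_a-H_Be_a)]=z_a^A\,\E[(e_a-H_Be_a)^2].
\]
The last expectation is positive by nonredundancy. The gradient of \eqref{eq:qp} at $z^A$ is $\tau(A)-\pi$, and $z^A$ is the only vector vanishing off $A$ at which the gradient vanishes on $A$. Hence the weak rule says exactly that $z^A$ solves \eqref{eq:qp}, and \eqref{eq:rule} adds that its support is all of $A$. Two solutions $z,z'$ satisfy $(z-z')^\top\Gamma(z-z')=0$, because the objective is constant between them. They therefore give the same function $\sum_bz_b(e_b-p_b)$.
\end{proof}

\section{The threshold identity and its converse}

\begin{theorem}[Threshold identity under arbitrary dependence]\label{thm:main}
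Let $U$ be admissible, let $A$ be nonredundant, and let $g$ be optimal among portfolios with support $A$. Then
\begin{equation}\label{eq:approx}
  |q_a-\tau_a(A)|\le\eta\quad(a\in M),
  \qquad
  \pi_a\le\tau_a(A\setminus\{a\})+\eta\quad(a\in A).
\end{equation}
If the market is regression-linear, then
\begin{equation}\label{eq:identity}
  \frac{\E[U'(W)e_a]}{\lambda}=\tau_a(A)\qquad(a\in M),
\end{equation}
and $\pi_a<\tau_a(A\setminus\{a\})$ for all $a\in A$.
\end{theorem}

\begin{proof}
Let $B\subseteq A$. Since $\E[Y]=1$ and $q_b=\pi_b$ on $B$, we have $H_BY=Y_B$. Hence $\E[YH_Be_a]=\tau_a(B)$. Adding and subtracting $\E[e_a\mid\F_B]$ gives
\begin{equation}\label{eq:split}
  q_a-\tau_a(B)
  =\E\bigl[\Cov(Y,e_a\mid\F_B)\bigr]
  +\E\bigl[Y\bigl(\E[e_a\mid\F_B]-H_Be_a\bigr)\bigr].
\end{equation}
The last term is at most $\eta$ in absolute value, because $Y$ is a probability density.

Take $B=A$. Then $Y$ is $\F_B$-measurable and the covariance vanishes. This proves the first bound and \eqref{eq:identity}.

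Now take $a\in A$ and $B=A\setminus\{a\}$. On each atom of $\F_B$, wealth is a constant plus $g_ae_a$, so $Y$ is a strictly decreasing function of $e_a$. The conditional covariance is thus nonpositive, and it is negative on every atom where $e_a$ varies. As $q_a=\pi_a$, the second bound follows. If $\eta=0$, then $e_a$ does vary on some atom. Otherwise $e_a=\E[e_a\mid\F_B]\in V_B$, contrary to nonredundancy.
\end{proof}

To recover \eqref{eq:long}, take independent events and the payoffs $e_{\ell i}=\mathbf 1\{X_\ell=i\}$. If $A_\ell$ is the backed set of event $\ell$ and $j\notin A_\ell$, then
\[
  \E[e_{\ell j}\mid\F_A]=\frac{p_{\ell j}}{1-P_{\ell,A}}\Bigl(1-\sum_{i\in A_\ell}e_{\ell i}\Bigr).
\]
So $\eta=0$ and $\tau_{\ell j}(A)=p_{\ell j}(1-Q_{\ell,A})/(1-P_{\ell,A})$. The left side of \eqref{eq:identity} is $p_{\ell j}K_\ell/\lambda$.

\begin{corollary}[Exact utility-invariant support]\label{cor:support}
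In a regression-linear market, let $U$ be any admissible utility that has an optimal portfolio. Its basic optimal supports are exactly the sets satisfying the threshold rule. Consequently, the collection of all optimal supports depends on neither $U$ nor $w$.
\end{corollary}

\begin{proof}
A basic optimal support satisfies \eqref{eq:rule} by Theorem~\ref{thm:main} and Proposition~\ref{prop:kkt}(a).

Conversely, let $A$ satisfy \eqref{eq:rule}. Let $W$ be the optimal wealth and $A'$ a basic optimal support. Proposition~\ref{prop:qp} gives $Y_{A'}=Y_A$, so \eqref{eq:identity} yields $\E[Yf]=\E[Y_Af]$ for all $f\in V_M$. The function $\overline W=\E[W\mid\F_A]$ is positive and lies in $V_A$. Since $Y_A$ is $\F_A$-measurable,
\[
  \E[Y(\overline W-W)]=\E[Y_A(\overline W-W)]=0.
\]
If $\overline W\ne W$, the strict tangent inequality for $U$ at $W$ now gives $\E[U(\overline W)]<\E[U(W)]$. This contradicts Jensen's inequality, so $W\in V_A$.

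Write $W=w'+\sum_{a\in A}g_a(e_a-\pi_a)$ with real coefficients. We have $q_a=\tau_a(A)=\pi_a$ on $A$, and hence $w'=\E[YW]=w$. These equalities also make \eqref{eq:split} valid for $B=A\setminus\{a\}$. If $g_a\le0$, the covariance there is nonnegative, so $\pi_a\ge\tau_a(B)$, against \eqref{eq:rule}. Thus $g$ is an optimal portfolio with support $A$. The last assertion follows from Proposition~\ref{prop:kkt}(b).
\end{proof}

\begin{theorem}[Characterization of utility invariance]\label{thm:converse}
For a given law, menu and bankroll, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item The market is regression-linear.
\item At every price vector, all admissible utilities that have an optimum have the same optimal supports.
\item For some $\gamma\ne\gamma'$, the utilities $U_\gamma$ and $U_{\gamma'}$ have the same optimal supports at every price vector.
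\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:support} shows that (i) implies (ii), and Proposition~\ref{prop:kkt}(c) shows that (ii) implies (iii). Assume (iii), and fix a nonempty nonredundant $A$. For $y>-\gamma$ put $\varphi_\gamma(y)=(1+y/\gamma)^{-\gamma}$. Its Taylor coefficients at $0$ are
\[
  \kappa_k(\gamma)=\frac{(-1)^k}{k!}\prod_{j=0}^{k-1}\Bigl(1+\frac j\gamma\Bigr),
\]
so $\kappa_k(\gamma)\ne\kappa_k(\gamma')$ for every $k\ge2$. Define $G_\gamma(y)=H_A\varphi_\gamma(y)$ on $\{y\in V_A:y>-\gamma\}$. This map is smooth, with $G_\gamma(0)=1$ and derivative $-\mathrm{Id}$ at $0$. It is injective, because for $y\ne\tilde y$
\[
  \E\bigl[(G_\gamma(y)-G_\gamma(\tilde y))(y-\tilde y)\bigr]
  =\E\bigl[(\varphi_\gamma(y)-\varphi_\gamma(\tilde y))(y-\tilde y)\bigr]<0.
\]

\emph{Step 1: equal supports force equal marginal values.}
Let $h=\sum_{a\in A}\beta_ae_a$ with all $\beta_a>0$, and let $\varepsilon>0$. Put $Z=\varphi_\gamma(\varepsilon h)$ and $q_a=\E[Ze_a]/\E[Z]$. For $\delta>0$ choose the prices
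\begin{equation}\label{eq:test}
  \pi_a=q_a\quad(a\in A),\qquad \pi_a=q_a+\delta\quad(a\notin A).
\end{equation}
By Proposition~\ref{prop:kkt}(a), the multiple of $1+\varepsilon h/\gamma$ that costs $w$ is optimal for $U_\gamma$, with support $A$. By (iii), $U_{\gamma'}$ also has an optimal portfolio $g'$ with support $A$. Let $Z'$ be its marginal utility, scaled so that $\E[Z']=\E[Z]$, and let $q'$ be its vector of marginal values. Then $Z'=\varphi_{\gamma'}(y)$ for some $y\in V_A$. The equality $q'=q$ on $A$ says that
\begin{equation}\label{eq:match}
  G_{\gamma'}(y)=G_\gamma(\varepsilon h).
\end{equation}
By injectivity, $y$ and $q'$ do not depend on $\delta$. Letting $\delta\downarrow0$ in $q'\le\pi$ gives $q'\le q$.

Next replace $q$ by $q'$ in \eqref{eq:test}. The prices on $A$ are unchanged, and $g'$ remains optimal for $U_{\gamma'}$. By (iii), $U_\gamma$ has an optimum with support $A$ at the new prices. Its marginal utility is proportional to $Z$, by injectivity of $G_\gamma$. Letting $\delta\downarrow0$ gives $q\le q'$. Therefore
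\begin{equation}\label{eq:orth}
  \E[(Z-Z')f]=0\qquad(f\in V_M).
\end{equation}

\emph{Step 2: equal marginal values force affine regressions.}
By \eqref{eq:match}, injectivity and the inverse function theorem, $y=\varepsilon h+O(\varepsilon^2)$ as $\varepsilon\downarrow0$. Fix $a\in M$ and put $f=e_a-H_Ae_a$. We claim that
\[
  \E[fv^k]=0\qquad(v\in V_A,\ k\ge0).
\]
This is clear for $k\le1$. Let $k\ge2$, and assume the claim for smaller exponents. All Taylor terms of degree below $k$ then drop out of \eqref{eq:orth}, leaving
\[
  0=\bigl(\kappa_k(\gamma)-\kappa_k(\gamma')\bigr)\varepsilon^k\,\E[fh^k]+O(\varepsilon^{k+1}).
\]
So $\E[fh^k]=0$ for all positive $\beta$. As a polynomial in $\beta$, it vanishes for all real $\beta$. The binomial theorem and the induction hypothesis allow a constant to be added to $h$, which proves the claim.

A generic $v\in V_A$ takes distinct values on the atoms of $\F_A$, so its powers span all $\F_A$-measurable functions. Hence $\E[f\mid\F_A]=0$, which is (i).
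\end{proof}

Theorem~\ref{thm:converse} concerns all prices at once. For a single price vector we give only a sufficient condition, but it covers an open set of laws.

\begin{corollary}[Stability, uniformly in the utility]\label{cor:stable}
Fix $\Omega$ and the menu. Suppose that the market is regression-linear under $\PP^0$, and that $A$ satisfies \eqref{eq:rule} at $(\PP^0,\pi^0)$ with all inequalities strict. Then $(\PP^0,\pi^0)$ has a neighborhood in which every optimal portfolio of every admissible utility has support $A$.
\end{corollary}

\begin{proof}
Suppose $A'$ satisfies the weak rule at $(\PP^0,\pi^0)$. Then $Y_{A'}=Y_A$, so $\tau_a(A)=\pi_a$ on $A'$, and strictness gives $A'\subseteq A$. Since $z^A$ is positive on $A$ and $Y_A\in V_{A'}$, we get $A'=A$.

Every other nonredundant set thus violates the weak rule by a positive margin. The threshold prices and $\eta$ are continuous in $(\PP,\pi)$. On a small neighborhood, these finitely many margins exceed $\eta$, and so do the gaps $\pi_a-\tau_a(A)$ for $a\notin A$. There, \eqref{eq:approx} and $q\le\pi$ exclude every basic optimal support other than $A$. They then give $q_a<\pi_a$ off $A$. So every optimal portfolio is supported within $A$, hence is basic, and hence has support $A$.
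\end{proof}

\begin{remark}[Risk constraints]
Suppose a constraint $\E[W^{-b}]\le C$ with $b>0$ is added and is strictly feasible. A constrained optimum then maximizes the expectation of $U(x)-\mu x^{-b}$ for some multiplier $\mu\ge0$. This utility is admissible, so Corollaries~\ref{cor:support} and~\ref{cor:stable} apply to it. The penalty argument is the one used for a single event in \cite{LongRisk}.
\end{remark}

\section{Compound bets and eventwise decoupling}
In this section each payoff is the indicator of a set, with which we identify it. Sets $B$ and $C$ \emph{cross} if all four cells $B\cap C$, $B\cap C^c$, $B^c\cap C$, $B^c\cap C^c$ are nonempty. A menu is \emph{cross-free} if no two of its sets cross.

\begin{proposition}[Menus that are invariant under every law]\label{prop:menus}
Suppose that a menu is cross-free, or is contained in $\{B,B^c,C,C^c\}$ for two sets $B,C$. Then it is regression-linear under every law. Any other menu of sets fails to be regression-linear under almost every law on $\Omega$.
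\end{proposition}

\begin{proof}
If $B$ and $C$ do not cross, the indicator of one cell is zero. This expresses $\mathbf 1_B\mathbf 1_C$ as a combination of $1$, $\mathbf 1_B$ and $\mathbf 1_C$. For a cross-free menu, each $V_A$ is therefore closed under multiplication, and so contains every $\F_A$-measurable function. For a menu within $\{B,B^c,C,C^c\}$, a nonredundant $A$ either has at most one element, and the same argument applies, or has $V_A=V_M$.

Any other menu contains crossing sets $B,C$ and a set $D\notin\{B,B^c,C,C^c\}$. An affine regression of $\mathbf 1_D$ on $\mathbf 1_B,\mathbf 1_C$ requires
\[
  \PP(D\mid B\cap C)+\PP(D\mid B^c\cap C^c)=\PP(D\mid B\cap C^c)+\PP(D\mid B^c\cap C).
\]
If $D$ splits a cell, one term can be varied with the others fixed. This is then a nontrivial rational equation in $\PP$, and its solutions form a null set. If $D$ is a union of cells, each term is $0$ or $1$. The equation then holds only for $D\in\{\varnothing,\Omega,B,B^c,C,C^c\}$, all of which are excluded.
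\end{proof}

The cross-free case is akin to the results of Huber and Strassen \cite{HS} and Fujishige \cite{Fujishige}, where submodular constraints make one measure optimal for many convex criteria at once.

Now let $X_1,\dots,X_m$ be events, each with at least two outcomes, and suppose every combination of outcomes has positive probability. Split the menu into sets $M_\ell$ of bets on $X_\ell$, and write $A_\ell=A\cap M_\ell$.

\begin{corollary}[Eventwise decoupling for compound bets]\label{cor:decoupling}
Suppose the events are independent and each $M_\ell$ is regression-linear on its own. Then the whole market is regression-linear, and $A$ satisfies the threshold rule if and only if each $A_\ell$ satisfies it in its own event.

Suppose also that $M_\ell$ is cross-free, and let $g$ be as in Theorem~\ref{thm:main}. For an atom $C$ of $\F_{A_\ell}$, write $\mathbf 1_C=\alpha_0+\sum_{a\in A_\ell}\alpha_ae_a$ and put $Q(C)=\alpha_0+\sum_{a\in A_\ell}\alpha_a\pi_a$. Then, for each outcome $i$ in $C$,
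\begin{equation}\label{eq:cell}
  \frac{\lambda}{\E[U'(W)\mid X_\ell=i]}=\frac{\PP(C)}{Q(C)}.
\end{equation}
\end{corollary}

\begin{proof}
For $a\in M_\ell$, independence gives $\E[e_a\mid\F_A]=\E[e_a\mid\F_{A_\ell}]\in V_A$. It also makes $\Gamma$ block diagonal. So $A$ is nonredundant exactly when every $A_\ell$ is, and $\tau_a(A)=\tau_a(A_\ell)$ by \eqref{eq:tau}.

The expansion of $\mathbf 1_C$ exists by the proof of Proposition~\ref{prop:menus}, and stationarity gives $\E[Y\mathbf 1_C]=Q(C)$. The payoff from event $\ell$ is constant on $C$. By independence, so is $\E[Y\mid X_\ell=i]$, which therefore equals $Q(C)/\PP(C)$.
\end{proof}

The \emph{singles menu} consists of all $e_{\ell i}=\mathbf 1\{X_\ell=i\}$. Write $\Pi_\ell=\sum_i\pi_{\ell i}$. A set of singles is nonredundant when it omits an outcome of each event. At most one such set satisfies \eqref{eq:rule}. Indeed, $Y_A$ determines $z^A$ up to a constant on each event, and $z^A$ has minimum zero on each event. If all $\Pi_\ell>1$, then $\sum_iq_{\ell i}=1$ prevents an optimum from backing every outcome of an event. The optimal portfolio is then unique, for the same reason.

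\begin{corollary}[The identity without positive cash]\label{cor:boundary}
Consider the model of \cite{Long}: singles on independent events, arbitrary positive prices, and the constraint $c\ge0$. Let $(c,g)$ be any optimum, with budget multiplier $\hat\lambda$. Put
\[
  \sigma=\min\{1,\Pi_1,\dots,\Pi_m\},\qquad
  A_\ell=\{i:g_{\ell i}>\min\nolimits_jg_{\ell j}\},
\]
and let $K_\ell=\E[U'(W)\mid X_\ell=j]$ for $j\notin A_\ell$. Then
\[
  \frac{\hat\lambda}{K_\ell}=\frac{1-P_{\ell,A}}{\sigma-Q_{\ell,A}}.
\]
The sets $A_\ell$ do not depend on $U$, and $A_\ell$ is the support in event $\ell$ whenever $\Pi_\ell>\sigma$.
\end{corollary}

\begin{proof}
The Kuhn--Tucker conditions give $\lambda\le\hat\lambda$, with equality if $c>0$. They also give $\lambda q_{\ell i}\le\hat\lambda\pi_{\ell i}$, with equality if $g_{\ell i}>0$. Summing over $i$ yields $\lambda\le\hat\lambda\Pi_\ell$, with equality if $\min_ig_{\ell i}>0$. Since $\min W=c+\sum_\ell\min_ig_{\ell i}$ is positive, one of these $m+1$ bounds on $\lambda$ is attained. Hence $\lambda=\sigma\hat\lambda$, and $\min_ig_{\ell i}=0$ when $\Pi_\ell>\sigma$.

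Thus $q\le\pi/\sigma$, with equality on $A$. At prices $\pi/\sigma$ and bankroll $\E[YW]$, the wagers $g_{\ell i}-\min_jg_{\ell j}$ produce the same wealth $W$. By Proposition~\ref{prop:kkt}(a) they form a basic optimal portfolio there. So $A$ is the unique set satisfying \eqref{eq:rule} at those prices. Finally, apply \eqref{eq:cell} to the complement $C$ of $A_\ell$, for which $Q(C)=1-Q_{\ell,A}/\sigma$.
\end{proof}

In particular, the slack term left undetermined in the boundary remark of \cite{Long} equals $(1-\sigma)\hat\lambda$.

\begin{corollary}[Where independence is necessary]\label{cor:independence}
Consider the singles menu under any law that charges every combination of outcomes.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item Suppose that, for one power utility and all prices with every $\Pi_\ell>1$, the optimal support is the union of the single-event supports. Then the events are independent.
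\item If the support is utility-invariant at all prices, then each event with at least three outcomes is independent of the vector of the other events.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\ell$, and let $A$ contain all outcomes but one of each other event. Then $\F_A$ is generated by $X_{-\ell}=(X_r)_{r\ne\ell}$.

For (a), use the prices \eqref{eq:test}, with $h$ chosen to separate the atoms of $\F_A$. Every $\Pi_r$ exceeds $1$, and the optimum places no bet on event $\ell$. So not betting is optimal in that event alone, which means $p_{\ell i}\le q_{\ell i}+\delta$ for all $i$. Let $\delta\downarrow0$. Both sides then sum to $1$, so $p_{\ell i}=q_{\ell i}$. Thus $\E[(e_{\ell i}-p_{\ell i})\varphi_\gamma(\varepsilon h)]=0$ for all $\varepsilon>0$. No $\kappa_k(\gamma)$ vanishes, so $e_{\ell i}-p_{\ell i}$ is orthogonal to every power of $h$. Hence $X_\ell$ is independent of $X_{-\ell}$, for every $\ell$.

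For (b), take distinct outcomes $i,j,j'$ of event $\ell$, and add $(\ell,i)$ to $A$. By Theorem~\ref{thm:converse}, the regression of $e_{\ell j}$ on this set has the form $\alpha e_{\ell i}+\psi(X_{-\ell})$. It vanishes whenever $X_\ell=i$, so $\psi$ is constant. Thus $\PP(X_\ell=j\mid X_\ell\ne i,X_{-\ell})$ is constant, and likewise for $j'$. The conditional odds of any $j$ against any $j'$ therefore do not depend on $X_{-\ell}$, which is the asserted independence.
\end{proof}

Part (b) leaves room for dependence among binary events, and among events for which some combinations of outcomes are impossible. Both possibilities occur.

\begin{remark}[Binary events with a common unknown bias]
Let $m$ yes-or-no events be conditionally independent given a common success probability with law $\mathrm{Beta}(\alpha,\beta)$. After $k$ successes in $n$ of them, any other succeeds with probability $(\alpha+k)/(\alpha+\beta+n)$. So the singles market is regression-linear. Let the two sides of event $\ell$ cost $\pi_\ell^+$ and $\pi_\ell^-$, with sum greater than $1$. Let $s$ be the unique root of
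\[
  (\alpha+\beta)s-\alpha+\sum_\ell(s-\pi_\ell^+)_+-\sum_\ell(1-s-\pi_\ell^-)_+=0.
\]
Then every optimal portfolio backs yes exactly when $\pi_\ell^+<s$, and no exactly when $\pi_\ell^-<1-s$.

To check \eqref{eq:rule} for this set $A$, put $y_\ell=\pi_\ell^+$ or $1-\pi_\ell^-$ according to the side backed. The equation reads $s=(\alpha+\sum_Ay_\ell)/(\alpha+\beta+|A|)$, which is the threshold price of yes in an unbacked event. Deleting $y_\ell$ from this average moves it away from $y_\ell$, which gives the strict inequalities. The side opposite a backed bet $a$ has threshold $1-\pi_a$, which is below its price.

For example, take $\alpha=\beta=1$ and two events priced $(0.20,0.85)$ and $(0.50,0.55)$. Then $s=0.4125$. Every optimal portfolio hedges by paying $0.55$ for no in the second event, although its probability is only $1/2$.
\end{remark}

\begin{remark}[Several markets on one match]
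Let $\Omega$ be a finite set of football scores and $D$ the goal difference. The single scores, the sets $\{D=k\}$ and $\{D>k\}$, and all their complements form a cross-free menu. It includes correct score, winning margin, match result, double chance and half-goal handicaps, each backed or laid. The optimal supports are utility-invariant for all beliefs and prices, and they decouple across independent matches. Now add a total-goals bet that crosses the home win. By Proposition~\ref{prop:menus} and Theorem~\ref{thm:converse}, under almost every law any two distinct power utilities then disagree at some prices.
\end{remark}

\section{Parlays and the exact class of utilities}
A \emph{ticket} selects an outcome $i_\ell$ for each $\ell$ in a nonempty set $T$ of events, and pays $\prod_{\ell\in T}e_{\ell i_\ell}$. A two-leg ticket is a nonaffine function of its legs, so the menu of all tickets is not regression-linear when $m\ge2$. We therefore fix the pricing convention of \cite{LongParlay} and ask which utilities still select legs eventwise. A \emph{parlay market} consists of $m$ independent events with every $\Pi_\ell>1$, and all tickets, priced at $\prod_{\ell\in T}\pi_{\ell i_\ell}$.

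Put $r_{\ell i}=p_{\ell i}/\pi_{\ell i}$, and let $\theta_\ell$ be the unique solution of
\[
  \sum_i\min\{\pi_{\ell i},\,p_{\ell i}/\theta_\ell\}=1.
\]
Then $A_\ell=\{i:r_{\ell i}>\theta_\ell\}$ is the usual single-event support, and $\theta_\ell$ is the right side of \eqref{eq:long}. Call a ticket \emph{eligible} if each of its legs lies in the corresponding $A_\ell$. Define
\[
  d_{\ell i}=\max\{0,\log(r_{\ell i}/\theta_\ell)\},\qquad
  S=\sum_\ell d_{\ell,X_\ell},\qquad
  Y^*=e^{-S}\prod_\ell\theta_\ell^{-1}.
\]
By independence, $\E[Y^*]=1$ and
\begin{equation}\label{eq:ticket}
  \E\Bigl[Y^*\prod_{\ell\in T}e_{\ell i_\ell}\Bigr]
  =\prod_{\ell\in T}\min\{\pi_{\ell i_\ell},\,p_{\ell i_\ell}/\theta_\ell\}.
\end{equation}
This is at most the price of the ticket, with equality for eligible tickets. The density $Y^*$ is the one used for logarithmic utility in \cite{LongParlay}.

Assume the Inada conditions $U'(0+)=\infty$ and $U'(\infty)=0$, and put
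\[
  J(t):=(U')^{-1}(e^{-t}),\qquad \Delta_dJ(t):=J(t+d)-J(t).
\]
The function $J$ is an increasing homeomorphism from $\R$ onto $(0,\infty)$.

\begin{theorem}[Eventwise leg selection]\label{thm:parlay}
For such a utility and $m\ge2$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item In every parlay market with $m$ events, and for every bankroll, some optimal portfolio holds only eligible tickets.
\item $\Delta_{d_1}\cdots\Delta_{d_k}J(t)\ge0$ for all $1\le k\le m$, $t\in\R$ and $d_1,\dots,d_k>0$.
\end{enumerate}
When they hold, the optimal portfolio is unique and satisfies \eqref{eq:long}. If $t_0$ solves $\E[Y^*J(t_0+S)]=w$, its cash is $J(t_0)>0$, and its wager on an eligible ticket is
\begin{equation}\label{eq:wager}
  \Bigl(\prod_{\ell\in T}\Delta_{d_{\ell i_\ell}}\Bigr)J(t_0).
\end{equation}
\end{theorem}

\begin{proof}
Translation by $d_{\ell,X_\ell}$ is the operator $1+\sum_{i\in A_\ell}e_{\ell i}\Delta_{d_{\ell i}}$. Hence, for every $t$,
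\begin{equation}\label{eq:newton}
  J(t+S)=\prod_{\ell=1}^m\Bigl(1+\sum_{i\in A_\ell}e_{\ell i}\Delta_{d_{\ell i}}\Bigr)J(t).
\end{equation}
Expanding the product writes $J(t+S)$ as cash plus a combination of eligible tickets.

Assume (ii). The number $t_0$ exists and is unique by monotonicity and continuity. The wagers \eqref{eq:wager} are nonnegative. Together with cash $J(t_0)$, they produce $W=J(t_0+S)$ by \eqref{eq:newton} and cost $w$ by \eqref{eq:ticket}. Since $U'(W)=e^{-t_0-S}$, we have $Y=Y^*$. Optimality follows from \eqref{eq:ticket} and Proposition~\ref{prop:kkt}(a). Also $\E[Y^*\mid X_\ell=j]=1/\theta_\ell$ for $j\notin A_\ell$, which is \eqref{eq:long}.

By \eqref{eq:ticket}, any optimal portfolio uses only legs with $r_{\ell i}\ge\theta_\ell$. Because $\Pi_\ell>1$, these omit an outcome of each event. The tickets built from them, together with $1$, form a tensor product of linearly independent families. So $W$ determines the wagers.

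Conversely, assume (i). Fix $t$ and $d_1,\dots,d_m>0$. For $\delta>0$ take binary events with
\[
  p_{\ell1}=\frac{e^{d_\ell}}{1+e^{d_\ell}},\qquad
  \pi_{\ell1}=\frac12,\qquad \pi_{\ell2}=\frac12+\delta.
\]
Then $\theta_\ell=2p_{\ell2}$, $A_\ell=\{1\}$ and $d_{\ell1}=d_\ell$. Neither $S$ nor $Y^*$ depends on $\delta$, and $\PP(x)Y^*(x)=2^{-m}$ in every state $x$. Put $W^*=J(t+S)$ and take the bankroll $w=\E[Y^*W^*]$.

Let $W_\delta$ be the optimal wealth. By (i) it is produced by eligible tickets, so $\E[Y^*W_\delta]=w$. Buying $W^*$ state by state with $m$-leg tickets costs at most $(1+2\delta)^mw$. Therefore
\[
  \E[U(W_\delta)]\ge\E\bigl[U\bigl((1+2\delta)^{-m}W^*\bigr)\bigr].
\]
Since $U'(W^*)$ is proportional to $Y^*$, it follows that
\[
  \E\bigl[U(W^*)+U'(W^*)(W_\delta-W^*)-U(W_\delta)\bigr]
  =\E[U(W^*)]-\E[U(W_\delta)]\le o(1)
\]
as $\delta\downarrow0$. In each state, the integrand on the left is a nonnegative convex function of $W_\delta$ that vanishes only at $W^*$. Hence $W_\delta\to W^*$. The eligible tickets and $1$ are linearly independent, so the ticket coefficients of $W_\delta$ converge to those of $W^*$. The latter are therefore nonnegative. By \eqref{eq:newton}, they include $\Delta_{d_1}\cdots\Delta_{d_k}J(t)$ for each $k\le m$.
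\end{proof}

\begin{corollary}[Two events and arbitrarily many events]\label{cor:mixture}
For $m=2$, the conditions of Theorem~\ref{thm:parlay} hold if and only if $J$ is convex. When $U\in C^2$ and $U''<0$, this means that absolute risk aversion $-U''/U'$ is nonincreasing.

They hold for every $m$ if and only if
\begin{equation}\label{eq:mixture}
  (U')^{-1}(y)=\int_{(0,\infty)}y^{-s}\,\mu(ds)\qquad(y>0)
\end{equation}
for a positive measure $\mu$. All utilities of this form have the same optimal support, namely the set of all eligible tickets.
\end{corollary}

\begin{proof}
First differences of $J$ are always positive. A continuous function has nonnegative second differences exactly when it is convex. In the smooth case $J'(t)=-U'(J(t))/U''(J(t))$, which gives the first statement.

For the second we use Bernstein's theorem in its finite-difference form \cite[Chapter IV]{Widder}. It states that a continuous $f$ on $(0,\infty)$ with $(-1)^k\Delta_d^kf\ge0$ for all $k\ge0$ and $d>0$ is the Laplace transform of a unique positive measure on $[0,\infty)$. If (ii) holds for all $m$, apply this to $f(x)=J(b-x)$ for each real $b$. By uniqueness the resulting representations agree, so $J(t)=\int e^{st}\mu(ds)$ on $\R$. There is no atom at $0$, because $J(-\infty)=0$. This is \eqref{eq:mixture}. Conversely, \eqref{eq:mixture} gives
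\[
  \Delta_{d_1}\cdots\Delta_{d_k}J(t)=\int e^{st}\prod_{j=1}^k(e^{sd_j}-1)\,\mu(ds)>0.
\]
So (ii) holds for every $m$, and every wager \eqref{eq:wager} is positive.
\end{proof}

\begin{remark}[Logarithmic and power utilities]
A point mass at $1/\gamma$ in \eqref{eq:mixture} gives $U_\gamma$, and \eqref{eq:wager} then factors over the legs. The case $\gamma=1$ is the product formula and active-ticket criterion of \cite{LongParlay}. Inverse marginal utilities of the form \eqref{eq:mixture} also arise, for a different reason, in the theory of forward performance criteria; see Musiela and Zariphopoulou \cite{MZ}.
\end{remark}

\begin{remark}[Each further event shrinks the class]
For $m\ge2$, let $J(t)=\int_{-\infty}^t(t-u)^{m-1}e^{-u^2}\,du$, and define $U$ by $U'(J(t))=e^{-t}$. The first $m$ derivatives of $J$ are positive, while $J^{(m+1)}(t)<0$ for $t>0$. This bettor has decreasing absolute risk aversion and buys only eligible tickets in every parlay market with $m$ events. Yet for some market with $m+1$ events and some bankroll, every optimal portfolio contains a leg that no admissible bettor would back in that event alone.
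\end{remark}

\end{document}
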